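# Statistical Mechanism Design in General Environments: Optimism, Regret and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that observes $n$ consumers' types wants to price well and to know how much it could earn. We show that one quantity governs both tasks: the amount by which the empirically optimal profit overstates the true optimal profit. In every finite-dimensional screening environment, minimax regret vanishes at the same polynomial rate as this *optimism*, for all rates up to $1/n$. No single-crossing, convexity or regularity assumption is needed, and a differentially private mechanism attains the rate. As a consequence, for every $\alpha\le 1/2$, the optimal profit can be estimated at rate $n^{-\alpha+o(1)}$ if and only if it can be earned at that rate. Without finite dimensionality the equivalence fails.

**Keywords:** Robust mechanism design; Multidimensional screening; Minimax regret; Nonparametric estimation.

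**JEL Classifications:** D82; D42; C14; C44.

## 1. Introduction

Market research serves two purposes. It tells a firm what to charge, and it tells the firm what the market is worth. The second task looks much easier, since it asks for one number and the first asks for an entire menu.

Gonçalves and Furtado (2024) study both tasks in the one-dimensional Maskin–Riley model. They treat the sample as the population, offer the resulting optimal menu, and report its in-sample profit. Their guarantees rest on the profit of every menu being Lipschitz in the distribution function, which comes from single crossing. Outside that model an empirically optimal menu can earn nothing, and it is unclear whether the two tasks are still related.

This paper shows that they are. Call *optimism* the worst-case upward bias of the empirically optimal profit. It depends only on the firm's value function and involves no pricing rule. Our main result, Theorem 1, is that some sample-based mechanism has regret at most $n^{o(1)}$ times optimism, up to a term of order $1/n$. It holds for arbitrary product sets, costs and type distributions, provided only that types are finite-dimensional.

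Two further inequalities complete the picture. Small regret forces small optimism, and so does the existence of an accurate estimator of the optimal profit. Hence the best rate of regret can be read off the value function, and a firm that can value its market at a given rate can also price at that rate (Theorem 2). The pricing rule can moreover be chosen so that surveyed consumers gain almost nothing from misreporting, a concern Gonçalves and Furtado raise in their conclusion.

### 1.1. Related Literature

Work on pricing from samples usually fixes a class of environments and exploits its structure (Cole and Roughgarden, 2014; Dughmi, Han and Nisan, 2014; Gonczarowski and Weinberg, 2021). General guarantees follow from continuity of the optimal profit (Madarász and Prat, 2017; Hart and Nisan, 2025). These deteriorate with the dimension of types whether or not the environment is hard. Here the dimension enters only a subpolynomial factor.

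The closest results come from learning theory. For general decision problems, Shalev-Shwartz, Shamir, Srebro and Sridharan (2010) show that learnability implies consistency of the empirical optimal value, but not uniform convergence. Proposition 1 sharpens that implication. Theorem 1 is a converse that preserves the rate, and we know of no published converse of this generality. For binary classification, a converse follows from Rademacher complexity; Kothari and Livni (2018) give a computational version. Jiao, Han, Fischer-Hwang and Weissman (2017) exhibit problems in which estimating the optimal value takes logarithmically fewer observations than attaining it. Theorem 2 shows that, in our setting, the saving cannot change the exponent.

The proofs borrow several ideas:

- Lemma 1 is the optimality condition of the information bottleneck (Tishby, Pereira and Bialek, 1999). We use it to split a law into concentrated pieces, in the spirit of Austin (2018).
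- Lemma 2 is a Poisson counterpart, with a logarithmic loss, of the subgaussian comparison theorem (van Handel, 2025; Song and Talagrand, 2026). It uses chaining of mutual information (Asadi, Abbe and Verdú, 2018) and is inspired by the Gaussian arguments of Liu (2025) and Zadik (2026). Entropic transport is used for the Gaussian comparison in arXiv:2612.49174.
- Proposition 2 uses moment matching as in Valiant and Valiant (2011) and Wu and Yang (2016), with randomly placed atoms as in Niles-Weed and Rigollet (2022).
- Proposition 3 uses complexes introduced to learning theory by Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022).

The main new step is Lemma 3.

Section 2 describes the model. Section 3 treats regret and Section 4 treats inference. Section 5 discusses the scope of the results, and Section 6 concludes. Longer proofs are in the Appendix.

## 2. Setup

Types lie in a measurable space $\Theta$ and products in an arbitrary set $X$. Type $\theta$ obtains $v(\theta,x)-p$ from buying $x$ at price $p$, where $v$ takes values in $[0,1]$ and is measurable in $\theta$. Product $x$ costs $c(x)\ge0$. There is an outside option with zero value, cost and price.

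A menu $M$ is a finite set of pairs $(x,p)$ with $c(x)\le p\le1$ that contains the outside option. Consumers break ties in favor of the firm. Let $a_M(\theta)\in[0,1]$ be the margin $p-c(x)$ on the item chosen by $\theta$, and put
$$\pi(M,F)=\int a_M\,dF,\qquad \Pi(F)=\sup_M\pi(M,F).$$

The firm observes $n$ independent draws $S^n$ from an unknown $F$, with empirical distribution $\hat F_n$. A sample-based mechanism $\hat M$ maps $S^n$ to a possibly random menu. Define
$$
\begin{aligned}
r_n&=\inf_{\hat M}\sup_F\ \mathbb E\big[\Pi(F)-\pi(\hat M(S^n),F)\big] &&\text{(minimax regret)},\\
e_n&=\inf_{\hat\Pi}\sup_F\ \mathbb E\big|\hat\Pi(S^n)-\Pi(F)\big| &&\text{(minimax estimation error)},\\
b_n&=\sup_F\ \big\{\mathbb E\,\Pi(\hat F_n)-\Pi(F)\big\} &&\text{(optimism)}.
\end{aligned}
$$
The suprema are over all distributions on $\Theta$. Since $\Pi$ is convex, $b_n\ge0$. We also use $\bar b_n=\max_{k\le n}(k/n)\,b_k$, for which $n\bar b_n$ is nondecreasing.

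Let $K(\delta)$ be the least number of cells in a measurable partition of $\Theta$ such that $\sup_x|v(\theta,x)-v(\theta',x)|\le\delta$ within each cell. The environment is *finite-dimensional* if $\log K(\delta)=O(\log(1/\delta))$ as $\delta\to0$. This holds whenever $\Theta\subset\mathbb R^d$ is bounded and $v$ is Lipschitz or Hölder in $\theta$, uniformly in $x$.

A sample-based mechanism is *$\varepsilon$-private* if changing one observation changes the probability of any set of menus by a factor of at most $e^\varepsilon$. A surveyed consumer who later faces the menu then gains at most $e^\varepsilon-1$ by misreporting (McSherry and Talwar, 2007). Unless stated otherwise, $C$ is a universal constant that may change from line to line.

## 3. Optimism and Regret

### 3.1. A Lower Bound on Regret

We begin with the easy direction.

**Proposition 1.** *For all $n$, $\ n\bar b_n\le1+4\sum_{k\le n}r_k$.*

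*Proof.* Draw $\theta_1,\dots,\theta_N$ from $F$ and regard $\hat F_N$ as the population. Sample $n$ indices with replacement, let $I$ be the set of indices drawn, and apply any sample-based mechanism.

Given $I$, the types in $I$ yield expected total profit at most $|I|(\Pi(F)+b_{|I|})$. The other types are independent of the menu, so each yields at most $\Pi(F)$. On the other hand, a nearly minimax mechanism earns nearly $N(\mathbb E\Pi(\hat F_N)-r_n)$ or more in total. Thus $Nb_N\le n\bar b_n+Nr_n$, and so
$$2n\bar b_{2n}\le n\bar b_n+2nr_n.$$
Iterate along powers of two, using $b_1\le1$ and the fact that $r_k$ is nonincreasing. ∎

### 3.2. Finite-Sample Guarantees

One might expect small optimism to make empirically optimal menus perform well. It does not.

**Example 1.** Let types and products lie in $[0,1]$, with $v(\theta,x)=1-|\theta-x|$ and zero costs. Fine grids of products show that $\Pi\equiv1$, so $b_n=0$. The menu that offers only the sampled points, each at price one, is empirically optimal. It earns nothing from an atomless population. ∎

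Another rule does perform well.

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon\le1/2$, and $L_n=\log\big(nK(n^{-2})\big)<\infty$. There is an $\varepsilon$-private sample-based mechanism $\hat M$ such that, for every $F$,*
$$\mathbb E\big[\Pi(F)-\pi(\hat M(S^n),F)\big]\ \le\ \frac{(CL_n)^{\sqrt{\log_2n}+6}}{\varepsilon}\Big(\bar b_n+\frac1n\Big).$$
*In particular, $r_n\le n^{o(1)}(\bar b_n+1/n)$ in every finite-dimensional environment.*

The proof occupies Appendices A–D. After discretizing types, the minimax theorem lets us give the firm a prior. The firm passes its sample through a private channel, chosen so that the remaining uncertainty about $\hat F_n$ is, in every direction, no greater than sampling noise. We show that uncertainty of this kind costs little more than optimism. Privacy then transfers the guarantee from the sample to the population.

The difficulty is in bounding that cost. Optimism controls *independent* perturbations of the masses of different types, while posterior uncertainty can be arbitrarily dependent. We replace the unknown distribution by known conditional means a little at a time. Sampling noise in the part already replaced bounds the cost of replacing an equal amount more. The known part therefore doubles in each round, and logarithmically many rounds suffice. The result is a random measure much closer to its mean, to which the argument is applied again.

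## 4. Inference on the Optimal Profit

The plug-in estimator satisfies $\mathbb E|\Pi(\hat F_n)-\Pi(F)|\le b_n+n^{-1/2}$, since its downward error is at most the sampling error of one nearly optimal menu. No other estimator improves on the exponent.

**Proposition 2.** *Let $0<\alpha\le1/2$. If $e_n\le n^{-\alpha+o(1)}$, then $b_n\le n^{-\alpha+o(1)}$.*

The proof is in Appendix E. Combining the results gives the equivalence between pricing and inference.

**Theorem 2.** *In every finite-dimensional environment and for every $\alpha\in(0,1]$,*
$$r_n\le n^{-\alpha+o(1)}\iff b_n\le n^{-\alpha+o(1)}.$$
*When these hold, $(1/\log n)$-private mechanisms attain regret $n^{-\alpha+o(1)}$. If $\alpha\le1/2$, both conditions are also equivalent to $e_n\le n^{-\alpha+o(1)}$.*

*Proof.* For $\alpha\le1$, the bound $n^{-\alpha+o(1)}$ holds for $b_n$ if and only if it holds for $\bar b_n$. The first two claims follow from Proposition 1 and Theorem 1. The last follows from Proposition 2 and $e_n\le b_n+n^{-1/2}$. ∎

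The restriction $\alpha\le1/2$ reflects ordinary sampling variance, which limits estimation whenever $\Pi$ is not constant.

Theorem 2 turns a single bias calculation into a lower bound for all pricing rules and all estimators.

**Example 2.** Consider $d\ge3$ additive goods: $\Theta=\{\theta\in\mathbb R^d_+:\|\theta\|_1\le1\}$, $X=[0,1]^d$, $v=\theta\cdot x$ and $c=0$. Let $\theta=t\omega$, with $\omega$ uniform on the unit simplex and, independently, $\mathbb P(t\ge s)=1/(4s)$ for $s\in[1/4,1]$.

A mechanism with indirect utility $u$ and allocation $x(\cdot)$ earns $\frac14\,\omega\cdot x(\omega)-u(\omega/4)\le\frac14$ along the ray $\omega$, by integration by parts. Equality holds for $x=\nabla u$ with
$$u(\theta)=\max\big\{0,\ \tfrac12\|\theta\|_1+\tfrac1{16}\|\theta\|_2^2-\tfrac3{16},\ \|\theta\|_1-\tfrac12\big\}.$$
The quadratic branch is active on a band around $\|\theta\|_1=1/2$. An expected fraction of sample points bounded away from zero lies in this band and has no other sample point within distance $h=n^{-1/d}$.

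Give each such point $h/(16\sqrt d)$ more of every good and charge its full value for the increment. Strong convexity preserves incentive compatibility on the sample. Hence $b_n$ is at least of order $n^{-1/d}$, and neither $r_n$ nor $e_n$ is $O(n^{-\alpha})$ for any $\alpha>1/d$. In particular, uniform root-$n$ estimation of the optimal profit is impossible with three goods. ∎

## 5. Extension to Other Environments

Screening enters the proof of Theorem 1 only in the discretization of types. With $K(n^{-2})$ replaced by $|\Theta|$, the theorem holds for every decision problem with a finite observation space $\Theta$ and payoffs in $[0,1]$. This covers type-dependent costs, administrative restrictions on menus, and dominant-strategy auctions designed from samples of arbitrarily correlated value profiles.

Some restriction on the type space is necessary.

**Proposition 3.** *There is a screening environment with countably many types in which $b_n$ and $e_n$ are $O(\sqrt{\log n/n})$, while $r_n\ge1/16$ for every $n$.*

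The proof is in Appendix F. In this environment the firm learns what the market is worth at almost the parametric rate, yet no sample size guarantees that it can earn that amount.

## 6. Concluding Remarks

The optimism of the empirically optimal profit determines the polynomial rate at which a firm can learn to price. Up to the root-$n$ limit, it also determines the rate at which the firm can value its market.

We do not know whether the factor $n^{o(1)}$ in Theorem 1 can be made polylogarithmic. The mechanism comes from a minimax argument, and we make no claim of computational efficiency. Finally, the suprema range over all type distributions. Restricted families, such as independent values across goods, need a different argument.

## Appendix

### Appendix A. Preliminaries

Until the last step of Appendix D, $\Theta$ is finite with $K$ elements. Fix $n\ge2$ and set
$$L=\lceil\log(nK)\rceil+4,\qquad \eta=e^{-L},\qquad T=3L,\qquad \ell=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad \mathcal Y=[\eta,1]^\Theta.$$
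Note that $K\eta\le1/n$. Products, ratios and functions of vectors are taken coordinatewise, and $|y|$ is the $\ell_1$ norm. We write $I$ for mutual information and $\varphi(t)=e^t-1-t$.

Let $\mathcal A\subset[0,1]^\Theta$ be the closure of the set of payoff vectors $a_M$. For $y\ge0$ put $\Phi(y)=\max_{a\in\mathcal A}\langle a,y\rangle$. This extends $\Pi$ and is homogeneous, subadditive, monotone and 1-Lipschitz.

Let $\mathrm{Poi}(y)$ be a vector of independent Poisson variables with means $y$. Given its total $j$, the vector $\mathrm{Poi}(my)$ counts $j$ independent draws from $y/|y|$. Split these into $\lceil j/m\rceil$ blocks of size at most $m$. Subadditivity gives, for every integer $m\ge1$,
$$\mathbb E\,\Phi(\mathrm{Poi}(my))/m\le\Phi(y)+(1+|y|)\,\bar b_m.\tag{1}$$

The relative entropy of $\mathrm{Poi}(y)$ with respect to $\mathrm{Poi}(z)$ is
$$D(y\|z)=\langle\log(y/z),y\rangle-|y|+|z|=\sup_f\big\{\langle f,y-z\rangle-\langle\varphi(f),z\rangle\big\}.\tag{2}$$
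It has two standard properties. First, for vectors $R\ge0$ and $0\le w\le1$,
$$D(R+wy\,\|\,R+wz)\le D(y\|z).\tag{3}$$
Second, since $D$ is a Bregman divergence, every martingale $(H_t)$ in $\mathcal Y$ satisfies
$$\mathbb E D(H_t\|H_0)=\sum_{s\le t}\mathbb E D(H_s\|H_{s-1}).\tag{4}$$

**Definition.** A bounded random vector $V\ge0$ with mean $H$ is *$k$-sub-Poissonian* if $\log\mathbb E e^{k\langle f,V\rangle}\le k\langle e^f-1,H\rangle$ for all $f\in\mathbb R^\Theta$.

For example, $\hat F_n$ is $n$-sub-Poissonian. By (2) and the Gibbs variational formula, the definition is equivalent to
$$k\,D(\mathbb E_{\mathbb Q}V\,\|\,H)\le \mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\quad\text{for all }\mathbb Q\ll\mathbb P.\tag{5}$$
The property is preserved by taking conditional expectations of $V$, by Jensen's inequality. By (3) and (5), it is also preserved by lowering $k$ and by maps $V\mapsto R+wV$ with constant $R\ge0$ and $0\le w\le1$.

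Apply (5) to the conditional laws of $V$ given a discrete variable $Z$. For every bounded $Z$-measurable $f$, this gives
$$\mathbb E\langle f,V-H\rangle-\mathbb E\langle\varphi(f),H\rangle\ \le\ \mathbb E D(\mathbb E[V|Z]\,\|\,H)\ \le\ I(V;Z)/k.\tag{6}$$

### Appendix B. Two Auxiliary Lemmas

**Lemma 1.** *Let $V$ take finitely many values in $\mathcal Y$, and let $k>0$. There is a finitely supported probability $\rho$ on $\mathcal Y$ such that the vector $U$ defined by*
$$\mathbb P(U=u\mid V)\propto\rho(u)\,e^{-kD(V\|u)}$$
*has the following properties. Given $U$, the vector $V$ is $k$-sub-Poissonian with mean $U$. Moreover, $I(V;U)\le k\,\mathbb E D(U\|\mathbb EV)$.*

*Proof.* Put $z(V)=\int e^{-kD(V\|u)}d\rho(u)$ and choose $\rho$ to maximize $\mathbb E\log z(V)$. A finitely supported maximizer exists by compactness and Carathéodory's theorem. The first-order condition is
$$\mathbb E\big[e^{-kD(V\|u')}/z(V)\big]\le1\quad\text{for all }u'\in\mathcal Y,$$
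with equality on the support of $\rho$. Thus $U$ has law $\rho$. The inequality extends to all positive $u'$, because clipping $u'$ to $\mathcal Y$ can only lower $D(V\|u')$.

Taking $u'=ue^f$ gives
$$\mathbb E\big[e^{k\langle f,V\rangle}\mid U=u\big]\le e^{k\langle e^f-1,u\rangle}.$$
Differentiating at $f=0$ identifies the conditional mean as $u$.

Finally, compare $\rho$ with the point mass at $\mathbb EV$ and use (4):
$$I(V;U)=-\mathbb E\log z(V)-k\,\mathbb ED(V\|U)\le k\,\mathbb ED(V\|\mathbb EV)-k\,\mathbb ED(V\|U)=k\,\mathbb ED(U\|\mathbb EV).\quad∎$$

**Lemma 2.** *Let $a,V$ be jointly distributed, finitely supported random vectors in $[0,1]^\Theta$. Suppose $V$ is $k$-sub-Poissonian with mean $H$, where $k\ge mL$. Let $g$ be the supremum of $\mathbb E\langle a,W/m-H\rangle$ over couplings of $a$ with $W\sim\mathrm{Poi}(mH)$. Then*
$$\mathbb E\langle a,V-H\rangle\le CLg+CL^2/n.$$

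*Proof.* The independent coupling shows that $g\ge0$.

*Step 1: one scale.* Let $a=a_i$ with probability $\mu_i>0$, and fix $s>0$. Minimize
$$\mathbb E\log\sum_i\mu_ie^{s\langle a_i,W\rangle-\psi_i}$$
over $\psi$ subject to $\sum_i\mu_i\psi_i=0$. The objective is coercive on this hyperplane. At a minimizer, the first-order condition says that the kernel
$$\mathbb P(a=a_i\mid W)\propto\mu_ie^{s\langle a_i,W\rangle-\psi_i}$$
has marginal $\mu$, so it defines a coupling. By Jensen's inequality, the logarithm of its normalizing constant is at least $s\langle\mathbb Ea,W\rangle$. Hence
$$I(a;W)\le s\,\mathbb E\langle a,W-mH\rangle\le smg.\tag{7}$$

Put $u=s^{-1}\log\mathbb E[e^{sa}\mid W]\in[0,1]^\Theta$. Adding one point at $\theta$ to $W$ tilts the conditional law of $a$ by $e^{sa(\theta)}$. The tilted mean of $a(\theta)$ is at least $u(\theta)$, by convexity of the cumulant generating function.

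Apply the Poisson identity $\mathbb E[W(\theta)h(W)]=mH(\theta)\,\mathbb Eh(W+\delta_\theta)$ to $h(W)=\mathbb E[a(\theta)|W]$. It gives $\mathbb E\langle a,W\rangle\ge m\,\mathbb E\langle u,H\rangle$. Since $\mathbb E[e^{s(a-u)}|W]=1$, we obtain
$$\mathbb E\langle\varphi(s(a-u)),H\rangle=s\,\mathbb E\langle u-a,H\rangle\le sg.\tag{8}$$

*Step 2: a chain of approximations.* Let $J=2L$ and $s_j=2^j$ for $|j|\le J$. Given $a$, generate $(W_j,u_j)$ as in Step 1 with $s=s_j$, independently of each other and of $V$. By (7),
$$I\big(V;(W_i)_{i\le j}\big)\le\sum_{i\le j}I(a;W_i)\le2s_jmg.\tag{9}$$
Define $\bar u_{-J}=u_{-J}$ and $\bar u_j=\min(u_j,\ \bar u_{j-1}+L/s_{j-1})$.

Call a coordinate *good* if $a\le u_j+L/s_j$ there for all $j$. By Markov's inequality, each coordinate is bad with probability at most $(2J+1)\eta$. On a good coordinate,
$$a\le\bar u_j+L/s_j\quad\text{and}\quad|a-\bar u_j|\le|a-u_j|.\tag{10}$$
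This follows by induction: either $\bar u_j=u_j$, or $a\le\bar u_{j-1}+L/s_{j-1}=\bar u_j\le u_j$.

*Step 3: the links.* For $j>-J$, put $f_j=s_j(\bar u_j-\bar u_{j-1})/(2L)$, so that $f_j\le1$. By (6), (9) and $k\ge mL$,
$$\mathbb E\langle\bar u_j-\bar u_{j-1},V-H\rangle\le4g+\frac{2L}{s_j}\,\mathbb E\langle\varphi(f_j),H\rangle.$$

Let $\chi(t)=\min(t^2,|t|)$. Then $\varphi\ge\chi/3$ everywhere and $\varphi\le\chi$ on $(-\infty,1]$. Also $\chi(t+t')\le4\chi(t)+4\chi(t')$ and $\chi(t/L)\le\chi(t)/L$. On good coordinates, (10) therefore gives
$$\varphi(f_j)\le\frac CL\Big[\varphi\big(s_j(a-u_j)\big)+\varphi\big(s_{j-1}(a-u_{j-1})\big)\Big].$$
On bad coordinates, $(2L/s_j)\varphi(f_j)\le|\bar u_j-\bar u_{j-1}|\le1$. By (8) and $|H|\le K$, each link contributes at most $Cg+CL/n$.

*Step 4: the ends.* Applying (6) and (9) to $f=s_{-J}\bar u_{-J}$ gives
$$\mathbb E\langle\bar u_{-J},V-H\rangle\le2g+s_{-J}K\le2g+1/n.$$
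At the other end,
$$\langle a-\bar u_J,V-H\rangle\le\langle(a-\bar u_J)_+,V\rangle+\langle(u_J-a)_+,H\rangle.$$
The first term has mean at most $CL/n$, by (10), $V\le1$ and $s_J\ge1/\eta$. The second has mean at most $g+1/n$, by (8) and $(-t)_+\le1+\varphi(t)$.

Adding the two ends and the $2J$ links proves the lemma. ∎

### Appendix C. The Cost of Sub-Poissonian Uncertainty

For a random vector $V$ in $\mathcal Y$ with mean $G$, write
$$\Delta(V)=\mathbb E\Phi(V)-\Phi(G),\qquad\kappa(V)=\mathbb ED(V\|G).$$
Fix an integer $m\ge1$ and let $\sigma=CL^3(\bar b_m+1/n)$, with $C$ large.

**Lemma 3.** *Let $V$ take finitely many values in $\mathcal Y$ and be $k$-sub-Poissonian with mean $G$, where $k\ge2mL$. There is a martingale $G=V_0,V_1,\dots,V_T$ in $\mathcal Y$, with respect to discrete histories $Z_0,\dots,Z_T$, such that:*

*(a) given $Z_{t-1}$, the vector $V_t$ is $(k/2)$-sub-Poissonian;*

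*(b) $\sum_t\mathbb ED(V_t\|V_{t-1})\le(2Tm/k)\,\kappa(V)$;*

*(c) $\mathbb E\Phi(V)\le\mathbb E\Phi(V_T)+\sigma(1+|G|)$.*

*Proof.* We maintain a hybrid $Y_t=w_tV+R_t$, where the vectors $w_t$ and $R_t$ are determined by $Z_t$. Start with $Z_0$ trivial, $H_0=G$, $w_0=1-\eta$ and $R_0=\eta G$. Round $t$ has three steps.

1. Given $(V,Z_{t-1})$, draw $N_t\sim\mathrm{Poi}(mw_{t-1}V)$.
2. Apply Lemma 1 with parameter $k/2$ to the law of $V$ given $(Z_{t-1},N_t)$. Call the output $H_t$ and set $Z_t=(Z_{t-1},N_t,H_t)$. Given $Z_t$, the vector $V$ is then $(k/2)$-sub-Poissonian with mean $H_t$.
3. Set
$$\tau_t=\min(w_{t-1},\,R_{t-1}/H_t),\qquad w_t=w_{t-1}-\tau_t,\qquad R_t=R_{t-1}+\tau_tH_t.$$

Each coordinate of $Y_t$ is a convex combination of the corresponding coordinates of $V,H_0,\dots,H_t$, so $Y_t\in\mathcal Y$. In a coordinate where $w_t>0$, the known part has doubled in every round, so $1\ge R_t\ge2^t\eta^2$. Since $2^T\eta^2>1$, we have $w_T=0$.

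Define
$$V_t=w_tH_t+R_t.$$
Then $V_0=G$, $V_T=Y_T$, and $V_t=w_{t-1}H_t+R_{t-1}$ for $t\ge1$. Hence $(V_t)$ is a martingale and $\mathbb EY_t=\mathbb EV_t=G$. Claim (a) follows from the closure properties in Appendix A.

*Proof of (b).* Let $\kappa'=\sum_t\mathbb ED(H_t\|H_{t-1})=\mathbb ED(H_T\|G)$. Comparing the conditional law of $N_t$ with $\mathrm{Poi}(mw_{t-1}H_{t-1})$ gives
$$I(V;N_t\mid Z_{t-1})\le m\,\mathbb ED(V\|H_{t-1})\le m\kappa(V).$$
By Lemma 1 and (4),
$$I(V;H_t\mid Z_{t-1},N_t)\le\tfrac k2\,\mathbb ED(H_t\|H_{t-1}).$$
The chain rule and (6) now give
$$k\kappa'\le I(V;Z_T)\le Tm\,\kappa(V)+k\kappa'/2.$$
Thus $\kappa'\le(2Tm/k)\kappa(V)$, and (b) follows from (3).

*Proof of (c).* Let $a_t\in\mathcal A$ attain $\Phi(Y_{t-1})$, chosen as a function of $(V,Z_{t-1})$. Then
$$\Phi(Y_{t-1})-\Phi(Y_t)\le\langle a_t,\tau_t(V-H_t)\rangle.$$

Given $Z_t$, consider the vector $\tau_tV+(R_{t-1}-\tau_tH_t)$. It lies in $[0,1]^\Theta$ and has mean $R_{t-1}$. It is $(k/2)$-sub-Poissonian because $\tau_tH_t\le R_{t-1}$. Lemma 2, applied conditionally, yields
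$$\mathbb E\Phi(Y_{t-1})-\mathbb E\Phi(Y_t)\le CL\,\mathbb Eg(Z_t)+CL^2/n.\tag{11}$$
Here $g(Z_t)$ is the supremum of $\mathbb E[\langle a_t,W/m-R_{t-1}\rangle\mid Z_t]$ over couplings in which $W\sim\mathrm{Poi}(mR_{t-1})$ given $Z_t$.

Fix any such family of couplings. The law of $W$ given $Z_t$ depends only on $Z_{t-1}$, and $N_t$ is part of $Z_t$. So $W$ and $N_t$ are independent given $Z_{t-1}$. The sum $N_t+W$ therefore has the same law as it would if $W$ were independent of $(V,N_t)$ given $Z_{t-1}$. That is the unconditional law of $\mathrm{Poi}(mY_{t-1})$. By (1),
$$
\begin{aligned}
\mathbb E\Phi(Y_{t-1})+(1+|G|)\bar b_m&\ge\mathbb E\Phi(N_t+W)/m\ \ge\ \mathbb E\langle a_t,N_t+W\rangle/m\\
&=\mathbb E\Phi(Y_{t-1})+\mathbb E\langle a_t,W/m-R_{t-1}\rangle.
\end{aligned}
$$
The equality uses $\mathbb E[N_t\mid V,Z_{t-1}]=mw_{t-1}V$.

Hence $\mathbb Eg(Z_t)\le(1+|G|)\bar b_m$. Summing (11) over $t$ and using $\mathbb E\Phi(Y_0)\ge\mathbb E\Phi(V)-\eta|G|$ proves (c). ∎

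**Lemma 4.** *If $V\in\mathcal Y$ is $8^\ell Tm$-sub-Poissonian and $|\mathbb EV|\le2$, then*
$$\Delta(V)\le\Gamma:=(CL)^{\ell+3}(\bar b_m+1/n).$$

*Proof.* We show by induction on $j\ge0$ that every $2^j4^\ell Tm$-sub-Poissonian $V\in\mathcal Y$, with any mean $G$, satisfies
$$\Delta(V)\le(T+1)^j\sigma(1+|G|)+n\,4^{-j\ell}\kappa(V).\tag{12}$$

For $j=0$, let $a$ attain $\Phi(V)$ and take $f=a/n$ in (2). Then
$$\Phi(V)-\Phi(G)\le\langle a,V-G\rangle\le nD(V\|G)+|G|/n.$$

For $j\ge1$, we may assume that $V$ is finitely supported. Indeed, its conditional expectations over fine finite partitions of $\mathcal Y$ approximate it uniformly, remain sub-Poissonian, and have no larger $\kappa$.

Apply Lemma 3 with $k=2^j4^\ell Tm$. Then apply the induction hypothesis to each $V_t$ given $Z_{t-1}$. Since $\mathbb E|V_{t-1}|=|G|$ and $2Tm/k\le4^{-\ell}$,
$$\Delta(V)\le\big[1+T(T+1)^{j-1}\big]\sigma(1+|G|)+n\,4^{-(j-1)\ell}\,4^{-\ell}\kappa(V).$$
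This implies (12).

Finally take $j=\ell$, and use $4^{-\ell^2}\le n^{-2}$ and $\kappa(V)\le L|G|$. ∎

### Appendix D. Proof of Theorem 1

Put $k=\varepsilon n/(2L)$, which is at most $n/16$, and $m=\lfloor k/(8^\ell T)\rfloor$. If $m=0$, the claimed bound exceeds one and a constant rule suffices. Otherwise $\bar b_m\le(n/m)\bar b_n$ gives
$$\Gamma\le\varepsilon^{-1}(CL)^{\ell+5}(\bar b_n+1/n).\tag{13}$$
For a probability vector $y$, let $y^\sharp=(1-\eta)y+\eta\in\mathcal Y$. Then $|y^\sharp-y|\le1/n$.

*Step 1: a private signal.* Let $F$ be drawn from a finitely supported prior. Apply Lemma 1 with parameter $k$ to $V=\hat F_n^\sharp$. The output satisfies
$$\mathbb P(U=u\mid S^n)\propto\rho(u)\exp\big(k\langle\log u,V\rangle-k|u|\big).$$
Changing one observation changes each exponent by at most $kL/n=\varepsilon/2$. So $U$ is $\varepsilon$-private.

Let $a_U\in\mathcal A$ attain $\Phi(\mathbb E[\hat F_n|U])$. Lemma 4, applied given $U$, and Jensen's inequality show that
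$$\mathbb E\langle a_U,\hat F_n\rangle\ge\mathbb E\Phi(\hat F_n)-\Gamma-2/n\ge\mathbb E\Phi(F)-\Gamma-2/n.\tag{14}$$

*Step 2: from the sample to the population.* Let $Q=\mathbb E[\hat F_n\mid U,F]$. By symmetry, $Q(\theta)=\mathbb P(\theta_1=\theta\mid U,F)$. Bayes' rule and privacy give $F/2\le Q\le2F$. Hence $2Q-F$ is a probability vector.

Given $F$, the vector $Q$ is $n$-sub-Poissonian with mean $F$. For $F/2\le q\le2F$,
$$D(2q-F\,\|\,F)\le4\sum_{\theta:F(\theta)>0}\frac{(q(\theta)-F(\theta))^2}{F(\theta)}\le16\,D(q\|F).$$
By (5), the vector $2Q-F$ is $(n/16)$-sub-Poissonian given $F$. Lemma 4, applied to $(2Q-F)^\sharp$, gives
$$\mathbb E\Phi(2Q-F)\le\mathbb E\Phi(F)+\Gamma+2/n.$$
Since $\mathbb E\langle a_U,Q\rangle=\mathbb E\langle a_U,\hat F_n\rangle$, combining this with (14) yields
$$\mathbb E\langle a_U,F\rangle=2\,\mathbb E\langle a_U,Q\rangle-\mathbb E\langle a_U,2Q-F\rangle\ge\mathbb E\Phi(F)-3\Gamma-6/n.$$

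*Step 3: removing the prior.* Fix finitely many menus whose payoff vectors are $1/n$-dense in $\mathcal A$ in the supremum norm. The $\varepsilon$-private rules taking values in these menus form a compact convex set, and regret is affine in the rule.

For every finitely supported prior, one of these rules has Bayes regret at most $3\Gamma+7/n$. By the minimax theorem, a single rule satisfies this bound for every $F$.

*Step 4: general type spaces.* We use the discount of Madarász and Prat (2017). Partition $\Theta$ into $K=K(n^{-2})$ cells and choose a representative of each. Restricting the environment to the representatives cannot increase any $b_j$.

Let $M'$ be the menu $M$ with every margin multiplied by $1-1/n$. Take $\theta,\theta'$ in the same cell. Suppose $\theta$ chooses from $M$ an item with margin $\mu$, and $\theta'$ chooses from $M'$ an item whose original margin is $\mu'$. Adding the two incentive constraints gives $(\mu'-\mu)/n\ge-2n^{-2}$. Hence
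$$a_{M'}(\theta')\ge a_M(\theta)-3/n.$$

Let $F^\circ$ be $F$ rounded to the representatives. Using this inequality in both directions,
$$\Pi(F^\circ)\ge\Pi(F)-3/n,\qquad\pi(M',F)\ge\pi(M,F^\circ)-3/n.$$
The mechanism rounds the sample, applies the rule of Step 3, and discounts the resulting menu. It is $\varepsilon$-private and has regret at most $3\Gamma+13/n$. By (13), this proves the theorem. ∎

### Appendix E. Proof of Proposition 2

For a finite measure $y$ on $\Theta$, let $\Phi(y)=\sup_M\int a_M\,dy$, and let $\mathrm{Poi}(y)$ be a Poisson process with intensity $y$. Put
$$\zeta(t)=\sup_{|y|\le t}\big\{\mathbb E\Phi(y+\mathrm{Poi}(y))-\Phi(2y)\big\}\in[0,t],\qquad\beta=\limsup_{t\to\infty}\frac{\log(1+\zeta(t))}{\log t}.$$
Steps 1 and 2 show that $\beta\le1-\alpha$. Fix $\gamma\in(0,1/4)$ and an integer $q\ge2/\gamma$; implied constants may depend on $q$. For large $t$, let $A=t^\gamma$ and $n=\lfloor t/A^2\rfloor$.

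*Step 1: two random populations.* Let
$$\omega(h)=h(h-1)\prod_{j=1}^q\Big(1-\frac h{jA}\Big).$$
By Lagrange interpolation, the signed measure with mass $1/\omega'(h)$ at each root $h$ annihilates polynomials of degree at most $q$. We have $\omega'(0)=-1$, $\omega'(1)>0$ and $1/|\omega'(jA)|=O(1/A)$.

Normalize its negative and positive parts to probabilities $\nu_0$ and $\nu_1$. Their first $q$ moments agree. Each $\nu_i$ puts mass $1-O(1/A)$ on $i$ and the rest on $\{A,\dots,qA\}$.

Fix a distribution $F$ and, using independent processes, set
$$\xi_i=\sum_hh\,\mathrm{Poi}\big(2t\nu_i(h)F/h\big),$$
where the term $h=0$ means $2t\nu_i(0)F$. Then $\mathbb E\xi_i=2tF$ and $\operatorname{Var}|\xi_i|=O(t)$. Since $\nu_1(1)\ge1/2$, Jensen's inequality gives
$$\mathbb E\Phi(\xi_1)\ge\mathbb E\Phi(tF+\mathrm{Poi}(tF)).$$
With $y_h=2t\nu_0(h)F/h$, write
$$\xi_0=2t(2\nu_0(0)-1)F+\sum_{h\ge A}h\big(y_h+\mathrm{Poi}(y_h)\big).$$
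Subadditivity then gives
$$\mathbb E\Phi(\xi_0)\le\Phi(2tF)+O(A)\,\zeta\big(O(t/A^2)\big).$$

*Step 2: the populations cannot be distinguished.* Observe $\mathrm{Poi}(\lambda\xi_i)$ with $\lambda=n/t$. Group the points of $\xi_i$ by the number $j\ge1$ of times they are observed. The observation then has the law of $\sum_jj\,\mathrm{Poi}(\mu_{ij}F)$, with independent terms and
$$\mu_{ij}=\frac{2n}{j!}\sum_h\nu_i(h)\,e^{-\lambda h}(\lambda h)^{j-1}.$$
Expand the exponential, and use the matching moments and $\lambda h\le q/A$. The total variation distance between the two observations is at most
$$\sum_j|\mu_{0j}-\mu_{1j}|\le2n\sum_{p>q}\frac{(2q/A)^p}{p!}=O(1/t).$$

With probability $1-O(1/n)$ at least $n$ points are observed. Given $\xi_i$ and this event, $n$ of them chosen at random are independent draws from $\xi_i/|\xi_i|$. Apply a nearly minimax $[0,1]$-valued estimator to them. Since $\mathbb E\big||\xi_i|-2t\big|=O(\sqrt t)$ and $t/n=O(\sqrt t)$, we get
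$$\mathbb E\Phi(\xi_1)-\mathbb E\Phi(\xi_0)\le4te_n+O(\sqrt t).$$

These bounds are uniform in $F$. Together with Step 1, they imply
$$\beta\le\max\{1-\alpha(1-2\gamma),\ \gamma+\beta(1-2\gamma)\}.$$
If $\beta>1-\alpha\ge1/2$, both terms are below $\beta$ for small $\gamma$, a contradiction.

*Step 3: from $\zeta$ to optimism.* Fix $\beta'\in(1-\alpha,1)$, so that $\zeta(t)=O((1+t)^{\beta'})$. For $y=NF$, let
$$Y_j=2^{-j}y+\sum_{i=1}^j\mathrm{Poi}(2^{-i}y).$$
The increment $Y_j-Y_{j-1}$ is a centered Poisson process with intensity at most $Y_{j-1}/2$. Add a conditionally independent centered process to raise the intensity to exactly $Y_{j-1}/2$. By Jensen's inequality,
$$\mathbb E\Phi(Y_j)-\mathbb E\Phi(Y_{j-1})\le\mathbb E\zeta(|Y_{j-1}|/2)=O(N^{\beta'}).$$
For $j=\lceil\log_2N\rceil$, the measure $Y_j$ can be coupled with $N\hat F_N$ at expected distance $O(\sqrt N)$. Hence $Nb_N=O(N^{\beta'}\log N)$. Letting $\beta'\downarrow1-\alpha$ completes the proof. ∎

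### Appendix F. Proof of Proposition 3

Januszkiewicz and Świątkowski (2006) construct finite flag pseudomanifolds without induced four-cycles in every dimension. In graph terms, for each $q\ge2$ there is a finite graph $\mathcal G_q$ such that:

- it has no induced four-cycle;
- every maximal clique has $q$ vertices;
- every clique of $q-1$ vertices lies in exactly two maximal cliques.

The types are the vertices of the disjoint union of these graphs, together with one more type $o$. Costs are zero. A premium product is worth $1$ to every vertex and $0$ to $o$. For each maximal clique $\Omega$, there is a basic product worth $1/2$ to $o$, $0$ to vertices in $\Omega$, and $1$ to all other vertices.

If $o$ pays nothing, the payoff vector is at most $1-\mathbf 1_{\{o\}}$. If $o$ buys the basic product for $\Omega$, vertices outside $\Omega$ pay at most $1/2$, so the payoff vector is at most $\frac12+\frac12\mathbf 1_\Omega$. Both bounds are attained, by offering the premium product at price $1$ alone or together with that basic product at price $1/2$.

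*Estimation.* A graph on $j$ vertices with no induced four-cycle has at most $1+\binom j2$ maximal cliques. To see this, delete a vertex $w$. Each maximal clique either leaves a maximal clique of the smaller graph, injectively, or consists of $w$ and the common neighbors of $w$ and some non-neighbor. The latter holds because such common neighbors form a clique. Induction gives the bound.

On $2n$ sampled types there are therefore $O(n^2)$ undominated payoff vectors. Choose half of the sample at random. Hoeffding's inequality for sampling without replacement gives, for $n\ge2$,
$$\mathbb E\Pi(\hat F_n)\le\mathbb E\Pi(\hat F_{2n})+C\sqrt{\log n/n}.$$
Sum this along $n,2n,4n,\dots$. Since $\Theta$ is countable, $\mathbb E\Pi(\hat F_N)\to\Pi(F)$. This bounds $b_n$, and hence $e_n$.

*Regret.* Draw a maximal clique $\Omega$ of $\mathcal G_{2n}$ uniformly. Let $F$ put mass $1/2$ on $o$ and spread the rest uniformly over $\Omega$. Then $\Pi(F)=3/4$. Given the sample, $\Omega$ is uniform among the maximal cliques containing the set $\Sigma$ of sampled vertices.

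For $w\in\Omega\setminus\Sigma$, let $w'$ be the other vertex that completes $\Omega\setminus\{w\}$ to a maximal clique. Exchanging $w$ and $w'$ is an involution on the pairs $(\Omega,w)$. The vertices $w$ and $w'$ are not adjacent, so no clique contains both.

Any clique chosen from the sample therefore misses, in expectation, at least half of the $n$ or more vertices of $\Omega\setminus\Sigma$. Each has mass $1/(4n)$, and missing it costs $1/2$. So regret is at least $1/16$. The remaining payoff vector, $1-\mathbf 1_{\{o\}}$, has regret $1/4$. ∎
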